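\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{bbm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem*{prop*}{Proposition}

\newcommand{\free}{\Omega_{\mathrm{free}}}
\newcommand{\Ovis}{\mathcal{O}_{\mathrm{vis}}}
\newcommand{\G}{\mathcal{G}_k}

\title{A Counting Proof of the Greedy Bound\\ for Multiple Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sensor network can survive failures if each point is watched by several sensors. Taus and Tsai design such networks greedily, and prove that $n$ sensors, each chosen within a factor $1-\epsilon$ of the best available gain, achieve at least $1-e^{-(1-\epsilon)n/l}$ times the coverage of the best $l$ sensors. Earlier proofs of such multiple coverage bounds first establish a structural property of the objective: monotone submodularity, or concavity of a continuous extension. We prove the full theorem without either, by counting the weights that the greedy network still lacks at a single point. The proof is one chain of inequalities followed by the classical geometric decay, and it uses no lemma or external result. When sensors may share a location, the same computation also covers some objectives that are not submodular.
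\end{abstract}

\section{Introduction}
Cameras and high-frequency transmitters serve only the points that they can see. In an environment with obstacles, a network that must tolerate the loss of a device therefore needs several lines of sight to each point. Taus and Tsai \cite{TT} model this by awarding a weight $w_i$ for the $i$-th sensor that sees a point, and they place sensors one at a time so as to nearly maximize the added weight. Their main result \cite[Theorem 3.1]{TT} compares this greedy network with an optimal one.

Their proof shows that the objective is monotone and that it is submodular. It then adds the optimal sensors to the greedy network one by one and bounds a telescoping sum. The sole purpose of these three stages is to show that a greedy step closes a fixed fraction of the gap to the optimum.

In this paper, one observation replaces all three stages. \emph{At any point, the number of weights that the greedy network lacks, compared with the optimal one, is at most the number of unused optimal sensors that see the point, and any one of these sensors would earn the largest missing weight.} This gives (i) a direct proof of the theorem for all $k$, $n$, $l$, $\epsilon$ and all nonnegative nonincreasing weights, and (ii) an extension to certain weights for which submodularity and concavity fail.

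\subsection{Related work}
The greedy bound for monotone submodular functions is due to Nemhauser, Wolsey and Fisher \cite{NWF}. Approximate greedy steps were analyzed by Hochbaum and Pathria \cite{HP} for single coverage, and by Goundan and Schulz \cite{GS} for submodular functions. The objective of \cite{TT} is a continuum version of concave coverage, whose submodularity is recorded in \cite[Proposition A.4]{BFF}. Skowron, Faliszewski and Lang \cite{SFL} obtain the greedy bound for nonincreasing weights in a voting model, again through submodularity. Concavity makes submodularity quick to verify, but this route still needs the argument of \cite{NWF} afterwards.

The closest work is that of Fahrbach, Liaee and Zadimoghaddam \cite[Lemma 4.2]{FLZ}. They extend a finite concave coverage function to fractional solutions and use a supergradient inequality. Their lemma is stated for $\epsilon=0$ and $n=l$, against the stronger benchmark of the fractional optimum. Our count can be viewed as a one-sided, integer form of that inequality, for which no extension has to be constructed.

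For $k=1$, our proof reduces to the textbook argument for maximum coverage, as in \cite{HP}. The comparison of the gap with a sum of gains and the final geometric decay are also classical \cite{NWF}. Our contribution is only the shorter route to that comparison for general $k$.

\section{The problem definition}
We use the setting of \cite{TT}. Let $\free$ be the obstacle-free part of a bounded environment in $\mathbb{R}^d$. For $x,z\in\free$, put $\phi_x(z)=1$ if the segment from $x$ to $z$ lies in $\free$, and $\phi_x(z)=0$ otherwise. As is implicit in \cite{TT}, the set $\free$ and the functions $\phi_x$ are measurable. The order of visibility of $z$ in a finite network $P$ is
\[
\Ovis(z;P)=\sum_{x\in P}\phi_x(z).
\]
Given weights $w_1,\dots,w_k$, the coverage of $P$ is
\begin{equation}\label{eq:f}
f_k(P)=\sum_{i=1}^k w_i\int_{\free}\mathbbm{1}_{\{\Ovis(z;P)\ge i\}}\,dz .
\end{equation}
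We set $w_i=0$ for $i>k$. Thus a point seen by $a$ sensors \emph{earns} the weights $w_1,\dots,w_a$, and $f_k$ is the integral of the total weight earned.

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Efficiency of greedy placement:}

Bound the coverage of $n$ greedily placed sensors from below, in terms of the coverage of an arbitrary set of $l$ sensors.
\end{minipage}}
\medskip

In \cite{TT}, a network is written as a set but stored as a list. A location chosen twice counts once under the \emph{set convention} and twice under the \emph{list convention}. Our proof of the theorem is valid under both.

\section{Methods}
We first recall the algorithm and then state the guarantees. The proofs are in Appendix~\ref{app}.

\subsection{The greedy algorithm}
Write $P+x$ for the network $P$ with a sensor added at $x$. The gain of this sensor is
\[
\G(x,P)=f_k(P+x)-f_k(P).
\]
Fix $\epsilon\in[0,1)$. Starting from $P_0=\emptyset$, the algorithm forms $P_{m+1}=P_m+x_{m+1}$, where $x_{m+1}$ is any location such that
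\begin{equation}\label{eq:greedy}
\G(x_{m+1},P_m)\ge(1-\epsilon)\,\G(x,P_m)\qquad\text{for all }x\in\free .
\end{equation}
Algorithm 1 of \cite{TT} picks such a location at random and has a stopping rule. The results below hold for every sequence of choices and after any number $n\geq 1$ of steps.

\subsection{A counting theory}
\begin{thm}[Taus and Tsai]\label{thm:main}
Let $w_1\ge\dots\ge w_k\ge0$, and let $P_n$ be built according to \eqref{eq:greedy}. For every set $Q\subseteq\free$ of $l\ge1$ sensors,
\begin{equation}\label{eq:main}
f_k(P_n)\ge\left(1-e^{-(1-\epsilon)n/l}\right)f_k(Q).
\end{equation}
\end{thm}

Taking $Q$ to be an optimal set $P_l^*$ gives the statement in \cite{TT}. There, the conditions on the weights appear in the two propositions on which the theorem rests. Section~\ref{sec:examples} shows that neither condition can simply be omitted.

The table lists what each approach needs before it can estimate one greedy step. All three then finish with the same geometric decay.

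\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
Approach & Auxiliary objects & Intermediate results\\
\hline
Submodularity \cite{NWF,TT} & $l$ networks between & monotonicity, submodularity,\\
 & $P_m$ and $P_m\cup Q$ & telescoping estimate\\
\hline
Supergradient \cite{FLZ} & extension to & concavity,\\
 & fractional networks & supergradient inequality\\
\hline
Counting & none & one count at a point\\
\hline
\end{tabular}
\end{center}

\subsection{Weights that need not decrease}
The following by-product is not needed for Theorem~\ref{thm:main}. It shows that the computation does not depend on diminishing returns when locations may be reused.

\begin{prop}\label{prop:list}
Under the list convention, \eqref{eq:main} holds for all nonnegative weights satisfying
\begin{equation}\label{eq:weak}
w_{a+1}+\dots+w_b\le b\,w_{a+1}\qquad\text{for all integers } 0\le a<b\le k .
\end{equation}
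\end{prop}

\section{Examples}\label{sec:examples}

\subsection{A bonus for reaching the target order}
Let $k\ge3$ and $w=(2,1,\dots,1,2)$, so that the first and the $k$-th view of a point count double. Condition \eqref{eq:weak} holds: its left side is at most $2b=b\,w_1$ if $a=0$, and at most $b-a+1\le b\le b\,w_{a+1}$ if $a\ge1$. Proposition~\ref{prop:list} therefore applies.

However, in a convex room of unit volume, a new sensor gains $1$ when $k-2$ sensors are present and gains $2$ when $k-1$ are present. So $f_k$ is not submodular, and the weight earned at a point is not concave in its order of visibility.

\subsection{Failure for arbitrary weights}
Let $\free$ consist of two convex rooms of volumes $1$ and $2$, separated by a wall. Take $w=(0,1)$, $\epsilon=0$ and $n=l=2$. All gains vanish in the first step, so $x_1$ may lie in the small room. Rule \eqref{eq:greedy} then puts $x_2$ there too. The resulting coverage is $1$ and the optimum is $2$, while $1/2<1-e^{-1}$.

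Negative weights also break the bound. With $k=n=l=1$ and $w_1=-1$ in a convex room of unit volume, $f_k(P_1)=f_k(Q)=-1$, which violates \eqref{eq:main}.

\section{Conclusion}
The guarantee of Taus and Tsai follows from counting missing weights point by point, so multiple coverage needs no more machinery than single coverage. The proof uses only that the $\phi_x$ are indicator functions on a finite measure space, and that \eqref{eq:greedy} holds for $x\in Q$. It therefore applies unchanged on a grid, and when both networks are restricted to admissible locations such as the ground level.

\appendix

\section{Proofs}\label{app}

\begin{thm*}[Theorem~\ref{thm:main}]
Let $w_1\ge\dots\ge w_k\ge0$, and let $P_n$ be built according to \eqref{eq:greedy}. For every set $Q\subseteq\free$ of $l\ge1$ sensors,
\[
f_k(P_n)\ge\left(1-e^{-(1-\epsilon)n/l}\right)f_k(Q).
\]
\end{thm*}

\begin{proof}
Fix $m<n$, and let $a=\Ovis(z;P_m)$ and $b=\Ovis(z;Q)$. The weights earned at $z$ under $Q$ but not under $P_m$ are the $w_i$ with $a<i\le b$. Each is at most $w_{a+1}$. There are at most $\sum_{x\in Q\setminus P_m}\phi_x(z)$ of them, because a sensor common to both networks counts in $a$ whenever it counts in $b$. Hence
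\begin{equation}\label{eq:chain}
\begin{aligned}
f_k(Q)-f_k(P_m)
&\le\sum_{x\in Q\setminus P_m}\int_{\free}\phi_x(z)\,w_{a(z)+1}\,dz\\
&=\sum_{x\in Q\setminus P_m}\G(x,P_m)
\;\le\;\frac{l}{1-\epsilon}\,\G(x_{m+1},P_m).
\end{aligned}
\end{equation}
The equality holds because a new sensor adds exactly the next weight $w_{a+1}$ at each point that it sees. The last inequality follows from \eqref{eq:greedy}, since there are at most $l$ terms and gains are nonnegative.

The next step lowers the gap $f_k(Q)-f_k(P_m)$ by $\G(x_{m+1},P_m)$. By \eqref{eq:chain}, the new gap is thus at most $1-\frac{1-\epsilon}{l}$ times the old one. This factor is nonnegative and the initial gap is $f_k(Q)\ge0$, so
\[
f_k(Q)-f_k(P_n)\le\Bigl(1-\frac{1-\epsilon}{l}\Bigr)^{n}f_k(Q)\le e^{-(1-\epsilon)n/l}f_k(Q).\qedhere
\]
\end{proof}

\begin{prop*}[Proposition~\ref{prop:list}]
Under the list convention, \eqref{eq:main} holds for all nonnegative weights satisfying \eqref{eq:weak}.
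\end{prop*}

\begin{proof}
The weights are nonnegative and vanish beyond $k$, so \eqref{eq:weak} gives $\sum_{a<i\le b}w_i\le b\,w_{a+1}$ for all integers $a,b\ge0$. With $a$ and $b$ as in the previous proof, $b=\sum_{x\in Q}\phi_x(z)$. Under the list convention, a sensor adds $w_{a+1}$ at each point that it sees even if its location is already occupied. Hence \eqref{eq:chain} holds with both sums taken over all of $Q$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
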